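# LeaseCP: Near-Clairvoyant Calibration Pools for Retrieval-Based Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-based conformal methods build prediction intervals from past residuals with similar contexts. They benefit from a recurring regime only if its residuals are still stored, and a finite pool must decide what to discard before knowing what will recur. We show that this ignorance costs only a constant factor. Our eviction rule, *LeaseCP*, keeps each example for a virtual time proportional to the retrieval error at its arrival. On every context sequence in every metric space, its cumulative retrieval error is within an absolute constant of the best clairvoyant pool of the same capacity. The corresponding factor for first-in-first-out eviction is $\Theta(\sqrt m)$ at capacity $m$. When residual laws vary smoothly with the context, we obtain finite-sample bounds on conditional coverage error and excess Winkler score, without stationarity or mixing. For Hölder models, these bounds are minimax optimal on each fixed context sequence among all methods that choose their pool without inspecting residuals.

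## 1 Introduction

Forecast errors often return to patterns seen long before. Weighted conformal prediction (CP) exploits this by calibrating on past examples that resemble the present (Auer et al., 2023; Neglia et al., 2025). RareCP (Anonymous, 2027) learns sparse retrieval rules for this purpose. It is consistent for its fitted mixture when the calibration pool grows without bound, the data are geometrically mixing, and every neighborhood of the query keeps positive probability.

A deployed pool has finite capacity. RareCP discards its oldest entries, so its memory is governed by the same recency principle that retrieval was meant to overcome. Choosing a better rule appears to require knowing which regimes will return. Caching theory points the same way: with $m$ slots, online paging loses a factor $m$ against a clairvoyant, or about $\log m$ with randomization.

We show that calibration pools behave differently. One deterministic rule competes with every schedule of evictions, including schedules designed with the entire future in view. The rule needs no model of recurrence and no knowledge of the horizon or dimension.

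Our contributions are:

- **Constant-competitive eviction.** LeaseCP has at most 800 times the retrieval error of the best clairvoyant pool, with no extra capacity and no additive term (Theorem 1).
- **Interval guarantees under arbitrary recurrence.** The clairvoyant error bounds conditional coverage error and excess Winkler score, while adaptive conformal inference (ACI) runs on top. Contexts that depend on past outcomes cost an extra factor $O(\log m)$ (Theorem 2).
- **Optimality on each sequence.** The same quantity is a minimax lower bound, however the stored residuals are used (Theorem 3). First-in-first-out (FIFO) eviction needs order $m^2$ slots to match the guarantee that LeaseCP gives with $m$ (Theorem 4).

## 2 Related work

**Local and online calibration.** Localized and weighted CP emphasize relevant scores (Guan, 2023; Barber et al., 2023). Recent work bounds their conditional error for a given calibration sample (Conrad et al., 2026; Min et al., 2026). ACI controls long-run coverage on arbitrary sequences (Gibbs & Candès, 2021), and Lai & Raskutti (2026) combine it with localization over a rolling window. Closest in motivation, Han & Lin (2026) study how eviction limits the residuals available for recurrent stress states. To our knowledge, no earlier eviction rule has a bounded ratio to the clairvoyant retrieval error.

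**Nearest neighbors and limited memory.** Kulkarni & Posner (1995) and Kpotufe & Orabona (2013) give regression rates for arbitrary designs without a capacity constraint. Our error functional is a pointwise bias–variance balance of the kind used by Anava & Levy (2016), and it resembles the radii of Mettu & Plaxton (2003). De Rosa et al. (2015) evaluate a budgeted local classifier empirically. Immorlica et al. (2024) show that selecting examples by their values can encode information about discarded data. Our pools are selected using contexts alone.

**Competitive caching.** The paging lower bounds are due to Sleator & Tarjan (1985) and Fiat et al. (1991). Deterministic ratios linear in the capacity persist in similarity caching (Neglia et al., 2019). Our virtual clock comes from GreedyDual (Young, 1994; Cao & Irani, 1997). Investing in a request in proportion to its service cost is the idea behind online facility location (Meyerson, 2001). The new ingredients are the choice of lease and an analysis of overlapping neighborhoods at all scales, with no loss in the dimension or the number of scales.

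## 3 Method

**Calibration pools.** At time $t$ a context $x_t$ arrives in a pseudometric space $(\mathcal X,d)$. Typically $x_t$ is the output of a frozen encoder applied to the history $H_t$. We issue an interval for the residual $E_t=Y_t-\mu(H_t)$ of a fixed forecaster $\mu$, and then observe $E_t$.

A *schedule* is a sequence of index sets with
$$S_1=\varnothing,\qquad S_{t+1}\subseteq S_t\cup\{t\}.$$
It has capacity $m\ge1$ if $|S_t|\le m$ for all $t$. A discarded example cannot be recovered.

**Retrieval error.** For a query $z$ and a pool $S$, define
$$\lambda(z,S)=\min_{A\subseteq S}\frac{1+\sum_{i\in A}d(z,x_i)^2}{1+|A|},\qquad r(z,S)=\sqrt{\lambda(z,S)}.\tag{1}$$
The two terms represent sampling variance and squared localization bias. The minimum is attained by the nearest-neighbor set
$$A(z,S)=\{i\in S:d(z,x_i)<r(z,S)\}$$
(Lemma 1). Thus $\lambda$ is the locality–sample-size trade-off of top-$K$ retrieval at the best $K$.

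The cost of a schedule is $\mathrm{cost}(S)=\sum_{t=1}^T\lambda(x_t,S_t)$. Let $\mathrm{OPT}_m$ be its minimum over all schedules of capacity $m$, chosen with knowledge of $x_1,\dots,x_T$.

### 3.1 Eviction and inference

**Leases.** LeaseCP maintains a clock, starting from $\tau_1=0$. At time $t$ it performs three steps.

1. Compute $\lambda_t=\lambda(x_t,S_t)$ and the *lease* $a_t=2^{\lfloor\log_2\lambda_t\rfloor}$.
2. After observing $E_t$, store example $t$ with deadline $e_t=\tau_t+a_t$.
3. If there are now $m+1$ examples, evict the one with the smallest deadline, oldest first among ties, and set $\tau_{t+1}$ to that deadline. Otherwise set $\tau_{t+1}=\tau_t$.

Informally, a regime with $k$ stored examples receives leases of about $1/k$. If it arrives at rate $\rho$ per unit of clock time, then $k\approx\rho/k$. The pool therefore approaches a square-root allocation without estimating any frequency.

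**Inference.** We take residuals to lie in $(0,1]$. For the coverage statements this is no restriction, since one may apply an increasing transformation.

If $A(x_t,S_t)$ is nonempty, let $j_t$ be its oldest member and retrieve
$$B_t=\{i\in S_t:\ i\ge j_t,\ d(x_i,x_{j_t})^2\le 8a_t\}.\tag{2}$$
Centering the neighborhood on a stored example controls selection bias when the query depends on past residuals. Let $\widehat F_t$ be the empirical CDF of $(E_i)_{i\in B_t}$. If $A(x_t,S_t)$ is empty, use the uniform CDF. Write $\widehat Q_t$ for the quantile function, with $\widehat Q_t(0)=0$ and $\widehat Q_t(1)=1$.

Fix $\alpha\in(0,1)$ and set $\alpha_1=\alpha$. With $\bar\alpha_t$ denoting $\alpha_t$ clipped to $[0,1]$, the residual interval and ACI update are
$$(\ell_t,u_t]=\big(\widehat Q_t(\bar\alpha_t/2),\,\widehat Q_t(1-\bar\alpha_t/2)\big],\qquad \alpha_{t+1}=\alpha_t+\gamma(\alpha-\mathrm{err}_t),$$
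where $\mathrm{err}_t=\mathbf 1\{E_t\notin(\ell_t,u_t]\}$. Taking $\gamma=0$ disables ACI.

### 3.2 Theoretical analysis

**Competing with a clairvoyant pool.** The main result has no probabilistic or geometric assumptions.

**Theorem 1 (Constant-competitive eviction).** *For every pseudometric space, every sequence $x_1,\dots,x_T$, and all $m,m^*\ge1$, LeaseCP with capacity $m$ satisfies*
$$\sum_{t=1}^T\lambda_t\le 800\,\max\{1,m^*/m\}\,\mathrm{OPT}_{m^*}.$$

A constant sequence shows that the dependence on $m^*/m$ has the right order. The proof is in Appendix A.

Its idea is as follows. If the clairvoyant serves a query much better than LeaseCP, it holds many nearby examples. Either it assembled them recently, which required it to incur retrieval error, or it has held many for a while, which consumed capacity. A regularized version of $r$ makes the first charge summable across scales, and a covering argument does the same for the second.

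**Setup and interval error.** Let $(\mathcal G_t)$ be a filtration such that $x_1,\dots,x_t,E_1,\dots,E_{t-1}$ are $\mathcal G_t$-measurable. Let $F_t$ be the conditional CDF of $E_t$ given $\mathcal G_t$, with quantiles $Q_{p,t}$. Contexts are *exogenous* if they are all $\mathcal G_1$-measurable. Lag windows are generally not exogenous.

Put $p_-=\alpha/2$ and $p_+=1-\alpha/2$. The squared conditional coverage error of the two tails is
$$\mathcal C_t=(F_t(\ell_t)-p_-)^2+(F_t(u_t)-p_+)^2.$$
Let $\mathcal W_t$ be the conditional expected Winkler score minus that of the oracle interval. The quantile representation of this score (Gneiting & Raftery, 2007) gives
$$\mathcal W_t=\frac2\alpha\int_{Q_{p_-,t}}^{\ell_t}(F_t-p_-)+\frac2\alpha\int_{Q_{p_+,t}}^{u_t}(F_t-p_+).\tag{3}$$

**Assumptions.**

- **(A1) Informative geometry.** Almost surely, each $F_t$ is continuous and $\|F_s-F_t\|_\infty\le d(x_s,x_t)+\eta$ for all $s,t$. The constant $\eta\ge0$ is the approximation error of the encoder and need not be known.
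- **(A2) Regular quantiles.** For some $\kappa>0$, $|F_t(y)-p|\ge\kappa|y-Q_{p,t}|$ for all $t$, $y\in[0,1]$ and $p\in\{p_-,p_+\}$. This is used only for the Winkler score.

Neither assumption restricts how contexts evolve. Drift can be included by making time a coordinate of the context.

**Theorem 2 (Coverage and efficiency).** *Run LeaseCP with $0\le\gamma\le1/(m+1)$. Put $L_m=1$ for exogenous contexts and $L_m=3+4\log(m+1)$ otherwise.*

1. *If $\gamma>0$, then on every data sequence, $\big|T^{-1}\sum_t\mathrm{err}_t-\alpha\big|\le(1+\gamma)/(\gamma T)$.*
2. *Under (A1), for an absolute constant $C$,*
$$\mathbb E\sum_{t=1}^T\mathcal C_t\le C L_m\,\mathbb E\,\mathrm{OPT}_m+24\eta^2T.$$
3. *Under (A1) and (A2), $\mathcal W_t\le2\mathcal C_t/(\alpha\kappa)$ for every $t$.*

Here $\mathrm{OPT}_m$ is computed on the realized contexts. Part 1 is the usual ACI guarantee. Part 2 shows that it is compatible with the clairvoyant error bound.

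**Optimality.** The benchmark $\mathrm{OPT}_m$ also limits every other way of using a pool, including learned weights and gated mixtures.

**Theorem 3 (Lower bound on each sequence).** *Let $\mathcal X=\mathbb R^D$ and $d(x,x')=\|x-x'\|_2^\beta$ with $0<\beta<1$. Fix any contexts and any schedule $S$, possibly random but independent of the residuals. Suppose the endpoints at time $t$ depend only on the context sequence, the schedule, $(E_i)_{i\in S_t}$ and independent randomness. Then some model with independent residuals, satisfying (A1) and (A2) with $\eta=0$ and $\kappa=1/2$, has*
$$\frac{3\alpha}{2}\,\mathbb E\sum_t\mathcal W_t\ \ge\ \mathbb E\sum_t\mathcal C_t\ \ge\ \frac{c_\beta\,\alpha^2}{D^3}\,\mathbb E\,\mathrm{cost}(S),$$
*where $c_\beta>0$ depends only on $\beta$.*

On every fixed sequence, the minimax excess Winkler risk of such methods at capacity $m$ is therefore $\Theta(\mathrm{OPT}_m)$. The constants depend only on $\alpha,\beta,D$. LeaseCP with $\gamma=0$ attains this risk online. Appendix B proves Theorems 2 and 3.

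## 4 Comparisons

**Context-blind eviction.** Call a schedule *blind* if it is chosen independently of the data. Examples are FIFO, random replacement and reservoir sampling. Its ratio is the supremum of $\mathbb E\,\mathrm{cost}/\mathrm{OPT}_m$ over spaces and sequences.

**Theorem 4 (The price of FIFO).** *Every blind schedule of capacity $M$ has ratio at least $m/(24\sqrt M)$. FIFO with capacity $M$ has ratio at most $3200\max\{1,m/\sqrt M\}$.*

At equal capacity, FIFO thus loses $\Theta(\sqrt m)$. The lower bound uses i.i.d. contexts on the line, so mixing does not remove it. By Theorems 2 and 3, a gap of the same order holds for the worst-case excess Winkler score, whichever weights are applied to the FIFO pool.

**The role of locality.** Theorem 1 does not follow just from errors decaying like $1/K$. Replace $\lambda$ by the linear-regression variance $z^\top(I+\sum_{i\in S}x_ix_i^\top)^{-1}z$. Present $m$ copies of each of $2m$ orthonormal vectors. Then repeatedly query $v/\sqrt m$, where $v$ is one of these vectors chosen uniformly.

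With probability at least $1/2$, an online pool has kept no copy of $v$, and it pays at least $1/(2m)$ per query. The clairvoyant pays $1/(m(m+1))$. For this cost, every online rule has ratio at least $(m+1)/4$.

## 5 Conclusion

Advance knowledge of recurring regimes improves a retrieval pool by at most a constant factor. A single deadline per example achieves this in any metric space. In Hölder models, the resulting intervals attain the minimax risk of the particular context sequence being forecast.

### 5.1 Limitations

The constants are large and have not been optimized, and we report no experiments. The metric, including its scale, is taken as given. The benchmark consists of pools of raw examples selected without inspecting residuals. Methods that store summaries or select by residual value can do better. Theorem 3 excludes $\beta=1$, and its constant depends on the dimension.

### 5.2 Future work

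It remains open whether the factor $\log m$ for outcome-dependent contexts is necessary, and whether the metric can be learned online with a comparable guarantee.

## A Competitive analysis

We first study the retrieval radius and the clock. We then charge the leases to an arbitrary competing schedule.

### A.1 The retrieval radius

From (1), $1/(1+|S|)\le\lambda(z,S)\le1$, and enlarging $S$ cannot increase $\lambda$.

**Lemma 1 (Neighborhoods, insertion and thinning).**

*(a) The set $A(z,S)$ attains the minimum in (1), and $1+|A(z,S)|\ge1/\lambda(z,S)$.*

*(b) If $s=r(y,S\cup\{j\})<r(y,S)$, then $d(y,x_j)<s$ and $r(y,S)\le s/\sqrt{1-s^2}$.*

*(c) If $S'$ keeps each member of $S$ independently with probability $q\in(0,1]$, then $\mathbb E\lambda(z,S')\le\lambda(z,S)/q$.*

*Proof.* (a) With $\lambda=\lambda(z,S)$, the quantity $1-\lambda+\sum_{i\in A}(d(z,x_i)^2-\lambda)$ has minimum zero over $A\subseteq S$. It is minimized by including exactly the negative summands, that is, by $A(z,S)$. The cardinality bound holds because the numerator in (1) is at least one.

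(b) The set $A=A(y,S\cup\{j\})$ must contain $j$, so $d(y,x_j)<s$. Put $K=|A|$. Using $A\setminus\{j\}$ in (1), and then $K+1\ge s^{-2}$, gives $\lambda(y,S)\le s^2(K+1)/K\le s^2/(1-s^2)$.

(c) Put $A=A(z,S)$, $K=|A|$ and $A'=A\cap S'$. The binomial law gives $\mathbb E(1+|A'|)^{-1}\le1/(q(K+1))$. By symmetry, each $i\in A$ satisfies
$$\mathbb E\frac{\mathbf 1\{i\in A'\}}{1+|A'|}=\frac1K\,\mathbb E\frac{|A'|}{1+|A'|}\le\frac1{K+1}.$$
Use $A'$ in (1) and take expectations. □

For $z\in V=\{x_1,\dots,x_T\}$, define the regularized radius
$$R(z,S)=\min_{y\in V}\big\{r(y,S)+\tfrac12d(z,y)\big\}.$$
It is nonincreasing in $S$, and it satisfies $R\le r$ and $R(z,\varnothing)=1$. Its key property is that inserting a well-predicted example barely changes it anywhere.

**Lemma 2 (Cubic insertion bound).** *Let $0<\theta\le1/12$.*

*(a) If $R(z,S)\le\theta$, then $S$ has at least $\theta^{-2}-1$ examples within distance $2\theta$ of $z$.*

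*(b) If $R(z,S\cup\{j\})\le\theta$, then*
$$R(z,S)-R(z,S\cup\{j\})\le\tfrac23\min\{\theta,\,2r(x_j,S)\}^3\,\mathbf 1\{d(z,x_j)\le2\theta\}.$$

*Proof.* (a) Let $y$ attain $R(z,S)$. By Lemma 1(a), $A(y,S)$ has at least $\theta^{-2}-1$ members. Each lies within $r(y,S)+d(z,y)\le2\theta$ of $z$.

(b) Let $y$ attain $R(z,S\cup\{j\})$ and put $s=r(y,S\cup\{j\})\le\theta$. The left side is at most $r(y,S)-s$, which we may assume is positive. Lemma 1(b) bounds it by $s((1-s^2)^{-1/2}-1)\le\frac23s^3$. The same lemma gives $d(z,x_j)\le d(z,y)+s\le2\theta$.

Comparing the minimizer $y$ with the candidate $x_j$ yields
$$s+\tfrac12d(z,y)\le r(x_j,S)+\tfrac12d(z,x_j)\le r(x_j,S)+\tfrac12d(z,y)+\tfrac12s.$$
Hence $s\le2r(x_j,S)$. □

### A.2 The clock

By induction, every deadline in $S_t$ is at least $\tau_t$, and every previously evicted deadline is at most $\tau_t$. In particular the clock is nondecreasing. A new deadline strictly exceeds the current clock, so examples are evicted in increasing lexicographic order of $(e_i,i)$.

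**Lemma 3 (Budget, packing and age).**

*(a) $(m+1)\tau_T\le\sum_ta_t$.*

*(b) For every lease value $a$, point $z$ and real $\sigma$, the set*
$$P(a,z,\sigma)=\{t:\ a_t=a,\ d(x_t,z)\le\sqrt a/3,\ \sigma\le\tau_t<\sigma+a\}$$
*has at most $2/a$ members.*

*(c) If $j\in S_t$, then $\tau_t-\tau_j$ belongs to a fixed set of at most $2m+2$ values, and $t-j<w:=2(m+1)^2$.*

*Proof.* (a) Whenever the clock advances, $(\tau_t,\tau_{t+1}]$ lies in $(\tau_i,e_i]$ for all $m+1$ members $i$ of $S_t\cup\{t\}$. These intervals have lengths $a_i$, and together they cover $(0,\tau_T]$ at least $m+1$ times.

(b) Let $t$ be the last member of $P$. Every earlier member has deadline at least $\sigma+a>\tau_t$, so it belongs to $S_t$. Using $P\setminus\{t\}$ in (1) gives $a\le\lambda_t\le1/|P|+4a/9$. Thus $|P|\le9/(5a)$.

(c) All leases and clock values are multiples of $a_0=2^{-\lceil\log_2(m+1)\rceil}\ge1/(2m+1)$. Since $0\le\tau_t-\tau_j\le a_j\le1$, the first claim follows. At most $m+1$ arrivals share a clock value, because all earlier ones are still stored when the last arrives. Hence $t-j+1\le(2m+2)(m+1)$. □

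### A.3 Charging the leases

**Lemma 4 (Error plus storage).** *For any schedule $S^*$, with no capacity restriction,*
$$\sum_{t=1}^Ta_t\le372\,\mathrm{cost}(S^*)+\frac1{35}\sum_{t=2}^T|S^*_t|\,(\tau_t-\tau_{t-1}).$$

*Proof.* Put $\lambda_t^*=\lambda(x_t,S_t^*)$, $\theta(a)=\sqrt a/12$ and $\theta_t=\theta(a_t)$. Let
$$J_t=\{j\le t:\tau_j>\tau_t-a_t\},$$
which is an interval of indices ending at $t$. Divide the times into three types:

- **Type I:** $R(x_t,S_t^*)>\frac34\theta_t$.
- **Type II:** $t$ is not of type I, but $R(x_t,S_j^*)>\theta_t$ for some $j\in J_t$.
- **Type III:** all remaining times. These have $R(x_t,S_j^*)\le\theta_t$ for every $j\in J_t$.

*Type I: the competitor also has a large error.* Since $R\le r$, we have $\sqrt{\lambda_t^*}>\sqrt{a_t}/16$. Therefore $\sum_{\rm I}a_t\le256\,\mathrm{cost}(S^*)$.

*Type II: the competitor recently built its neighborhood.* Let $j_0<t$ be the last index in $J_t$ with $R(x_t,S_{j_0}^*)>\theta_t$. For $j_0\le j<t$,
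$$R(x_t,S_j^*\cup\{j\})\le R(x_t,S_{j+1}^*)\le\theta_t.$$
Put $\rho_j=2\sqrt{\lambda_j^*}$. Telescoping from $j_0$ to $t$ and applying Lemma 2(b) gives
$$\frac{\theta_t}4\le\frac23\sum_{j\in J_t}\min\{\theta_t,\rho_j\}^3\,\mathbf 1\{d(x_t,x_j)\le2\theta_t\}.$$

Multiply by $4a_t/\theta_t$ and sum over $t$. For fixed $j$ and lease value $a$, the contributing times lie in $P(a,x_j,\tau_j)$. By Lemma 3(b), their leases sum to at most 2. Hence
$$\sum_{\rm II}a_t\le\frac{16}3\sum_j\sum_a\frac{\min\{\theta(a),\rho_j\}^3}{\theta(a)}.$$
Successive values of $\theta(a)$ have ratio $\sqrt2$. The terms with $\theta(a)\le\rho_j$ sum to at most $2\rho_j^2$, and the others sum to at most $(2+\sqrt2)\rho_j^2$. Consequently
$$\sum_{\rm II}a_t\le\tfrac{64}3(4+\sqrt2)\,\mathrm{cost}(S^*)\le116\,\mathrm{cost}(S^*).$$

*Type III: the competitor has been storing many neighbors.* Since $R(x_t,S_1^*)=1$, we have $1\notin J_t$, so $\tau_t-a_t\ge0$. For $\sigma\in(0,\tau_T]$, let $k(\sigma)$ be the first index $k$ with $\tau_k\ge\sigma$. Put
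$$N(\sigma)=\{t\text{ of type III}:\ \tau_t-a_t<\sigma\le\tau_t\}.$$
If $t\in N(\sigma)$, then $k(\sigma)\in J_t$. By Lemma 2(a), the closed ball of radius $\sqrt{a_t}/6$ about $x_t$ contains at least $143/a_t$ examples of $S^*_{k(\sigma)}$.

Process these balls in increasing order of radius, selecting each one that is disjoint from those already selected. The ball of every $t\in N(\sigma)$ meets the ball of some selected $v$ with $a_v\le a_t$. Then $t\in P(a_t,x_v,\sigma)$. By Lemma 3(b), each selected $v$ accounts for at most $\sum_{a\ge a_v}2/a\le4/a_v$ times. Disjointness now gives
$$|N(\sigma)|\le\sum_{v\text{ selected}}\frac4{a_v}\le\frac4{143}\,|S^*_{k(\sigma)}|.$$
Integrating over $\sigma$,
$$\sum_{\rm III}a_t=\int_0^{\tau_T}|N(\sigma)|\,d\sigma\le\frac1{35}\sum_{t=2}^T|S_t^*|(\tau_t-\tau_{t-1}).$$
Adding the three bounds proves the lemma. □

*Proof of Theorem 1.* Take an optimal schedule of capacity $m^*$ and put $q=\min\{1,m/m^*\}$. Mark each index independently with probability $q$, and remove the unmarked indices from all of its pools. The result is again a schedule. Its expected size is at most $m$ at each time, and Lemma 1(c) bounds its expected cost by $\mathrm{OPT}_{m^*}/q$.

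The leases and the clock do not depend on the marks. Taking expectations in Lemma 4 and using Lemma 3(a),
$$\sum_ta_t\le\frac{372}q\,\mathrm{OPT}_{m^*}+\frac{m\tau_T}{35}\le\frac{372}q\,\mathrm{OPT}_{m^*}+\frac1{35}\sum_ta_t.$$
Thus $\sum_ta_t\le383\,\mathrm{OPT}_{m^*}/q$. The theorem follows from $\lambda_t<2a_t$. □

## B Statistical guarantees

### B.1 Coverage and efficiency

We use two standard facts.

- *Dvoretzky–Kiefer–Wolfowitz inequality* (Massart, 1990). The Kolmogorov distance $\delta$ between the empirical CDF of $K$ i.i.d. uniforms and the uniform CDF satisfies $\mathbb P(K\delta^2>s)\le2e^{-2s}$. In particular, $\mathbb E[K\delta^2]\le1$.
- *Doob's optional skipping theorem.* Suppose each $U_i$ is uniform given $\mathcal G_i$ and is $\mathcal G_{i+1}$-measurable. If the decision to select $i$ is $\mathcal G_i$-measurable, then the selected values, continued by fresh uniforms, are i.i.d. uniform.

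**Lemma 5 (Retrieved distribution).** *Under (A1), $\Delta_t=\|\widehat F_t-F_t\|_\infty$ satisfies $\mathbb E\Delta_t^2\le54L_m\,\mathbb E\lambda_t+3\eta^2$.*

*Proof.* If $A(x_t,S_t)$ is empty, then $\Delta_t\le1=\lambda_t$, and we set $\delta_t=0$. Otherwise $A(x_t,S_t)\subseteq B_t$, because $4\lambda_t<8a_t$. Lemma 1(a) then gives $|B_t|\ge1/(2\lambda_t)$. Every member of $B_t$ lies within $(1+\sqrt8)\sqrt{\lambda_t}\le4\sqrt{\lambda_t}$ of $x_t$.

Put $U_i=F_i(E_i)$, which is uniform given $\mathcal G_i$. Let $\delta_t$ be the Kolmogorov distance of $(U_i)_{i\in B_t}$ from the uniform law. With $b=4\sqrt{\lambda_t}+\eta$, (A1) implies that for $i\in B_t$,
$$\{U_i<F_t(y)-b\}\subseteq\{E_i\le y\}\subseteq\{U_i\le F_t(y)+b\}.$$
Hence $\Delta_t\le\delta_t+b$. In both cases,
$$\Delta_t^2\le3\delta_t^2+48\lambda_t+3\eta^2.$$
It remains to show $\mathbb E\delta_t^2\le2L_m\mathbb E\lambda_t$. For exogenous contexts, condition on $\mathcal G_1$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality.

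For general contexts, fix deterministic $(j,k,a,g)$ and consider the rule that selects $i\in[j,t)$ when
$$d(x_i,x_j)^2\le8a\quad\text{and}\quad(e_i,i)\ge(\tau_j+g,k)\ \text{ lexicographically}.$$
This decision is $\mathcal G_i$-measurable. Evictions occur in lexicographic order, so $B_t$ is the output of such a rule. Its parameters are $j=j_t$, $a=a_t$, $g=\tau_t-\tau_j$ and some $k\in[j,t]$.

By Lemma 3(c), there are at most $w$ possibilities for each of $j$ and $k$, and at most $2m+2$ for $g$. There are at most $m+1$ lease values. Thus at most $w^3$ rules are needed.

Let $Z$ be the largest value of $K\delta^2$ over these rules and all $K\le m$, computed from the first $K$ selected values. Optional skipping and a union bound give $\mathbb P(Z>s)\le2mw^3e^{-2s}$. For $s=\frac12\log(m(m+1)w^3)$, it follows that
$$\mathbb E(Z-s)_+\le\frac1{m+1}\le\mathbb E\lambda_t.$$
Since $\delta_t^2\le2\lambda_tZ$ and $\lambda_t\le1$, we obtain $\mathbb E\delta_t^2\le2(s+1)\mathbb E\lambda_t$. Finally, $s+1\le3+4\log(m+1)$. □

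*Proof of Theorem 2.* Part 1 follows Gibbs & Candès (2021). We have $\mathrm{err}_t=0$ when $\alpha_t\le0$ and $\mathrm{err}_t=1$ when $\alpha_t\ge1$. Thus $\alpha_t\in[-\gamma,1+\gamma]$, and the update telescopes.

For part 2, continuity gives $|F_t(\widehat Q_t(p))-p|\le\Delta_t$ for all $p\in[0,1]$. Put $b_t=\alpha_t-\alpha$ and $\bar b_t=\bar\alpha_t-\alpha$. Then
$$\mathcal C_t\le2(\Delta_t+|\bar b_t|/2)^2\le4\Delta_t^2+\bar b_t^2.$$

Write $\mathbb E[\mathrm{err}_t\mid\mathcal G_t]-\alpha=\bar b_t+\xi_t$. Here $|\xi_t|\le2\Delta_t$, and $\xi_t=0$ when $\alpha_t\notin(0,1)$. Whether or not $\alpha_t$ is clipped, $2b_t(\bar b_t+\xi_t)\ge\bar b_t^2-\xi_t^2$. Therefore
$$\mathbb E[b_{t+1}^2\mid\mathcal G_t]\le b_t^2-\gamma(\bar b_t^2-4\Delta_t^2)+\gamma^2.$$
Summing from $b_1=0$ gives $\mathbb E\sum_t\bar b_t^2\le4\,\mathbb E\sum_t\Delta_t^2+\gamma T$. This also holds for $\gamma=0$, where $\bar b_t=0$.

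Since $\gamma\le1/(m+1)\le\lambda_t$, Lemma 5 yields
$$\mathbb E\sum_t\mathcal C_t\le433L_m\,\mathbb E\sum_t\lambda_t+24\eta^2T.$$
Apply Theorem 1 to each realized sequence.

For part 3, an integral in (3) with endpoint $y$ is at most $|F_t(y)-p|\,|y-Q_{p,t}|$. By (A2), this is at most $(F_t(y)-p)^2/\kappa$. □

### B.2 The lower bound

*Proof of Theorem 3.* We use a multiscale version of Assouad's method.

*Residual laws.* For $|v|\le1/2$, let $G_v(y)=y+v\min\{y,1-y\}$ on $[0,1]$. Its density lies in $[1/2,3/2]$. This gives (A2) with $\kappa=1/2$, and by (3) it gives $\mathcal W_t\ge2\mathcal C_t/(3\alpha)$.

With $p=\alpha/2$, every real $\ell$ satisfies
$$(G_v(\ell)-p)^2+(G_{v'}(\ell)-p)^2\ge\alpha^2(v-v')^2/72.\tag{4}$$
Indeed, if $\ell\in[p/3,1-p/3]$, the two CDFs differ by at least $p|v-v'|/3$. Otherwise each is at least $p/2$ away from $p$.

*Prior.* For each $l\ge1$, take a uniformly shifted grid of cubes with side $h_l=2^{-l}$. Give each cube an independent uniform sign. Let $\varsigma_l(x)$ be the sign of the cube containing $x$, and let $h_l\psi_l(x)$ be the distance from $x$ to that cube's boundary. Define
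$$f(x)=\varepsilon\sum_{l\ge1}h_l^\beta\varsigma_l(x)\psi_l(x),\qquad \frac1\varepsilon=\frac1{1-2^{-\beta}}+\frac1{1-2^{\beta-1}}\ge4.$$
The $l$th summand is bounded by $h_l^\beta/2$ and is $h_l^{\beta-1}$-Lipschitz. Splitting the sum at $h_l=\|x-x'\|_2$ shows that $|f(x)-f(x')|\le d(x,x')$. Also $|f|\le1/2$. Independent residuals $E_t\sim G_{f(x_t)}$ therefore satisfy (A1) with $\eta=0$.

*One query.* Condition on the schedule, fix $t$, and put $\lambda=\lambda(x_t,S_t)$. Let $l\ge0$ be the smallest integer with $(\sqrt D\,2^{-l})^{2\beta}\le\lambda/2$. Then $l\ge1$ and
$$\lambda/(8D)\le h_l^{2\beta}\le\lambda/2.$$
If the level-$l$ cube of $x_t$ contains $N$ stored examples, then (1) gives $\lambda\le1/(1+N)+\lambda/2$. Hence $N\le2/\lambda$.

Condition further on all shifts and on all signs except that of this cube. Flipping the remaining sign changes $f$ by at most $\varepsilon h_l^\beta$ inside the cube and not at all outside. We have $\mathrm{KL}(G_v\|G_{v'})\le\chi^2(G_v\|G_{v'})\le2(v-v')^2$. The two laws of the stored residuals therefore have divergence at most $2N\varepsilon^2h_l^{2\beta}\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

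The two values of $f(x_t)$ differ by $2\varepsilon h_l^\beta\psi_l(x_t)$. Integrating (4) over the common part of the two laws bounds the conditional expectation of $\mathcal C_t$ below by
$$\frac12\cdot\frac34\cdot\frac{\alpha^2\,(2\varepsilon h_l^\beta\psi_l(x_t))^2}{72}.$$
Over the shift, $\psi_l(x_t)\ge1/(4D)$ with probability at least $1/2$. Thus the prior expectation of $\mathcal C_t$ is at least $c_\beta\alpha^2\lambda/D^3$, with $c_\beta=\varepsilon^2/12288$.

Sum over $t$ and average over the schedule. Some realization of $f$ has risk at least the prior average. □

### B.3 Blind schedules

*Proof of Theorem 4.* For the lower bound, put $n=\lfloor\sqrt M\rfloor$ and use $d(x,x')=|x-x'|^\beta$ on $\{0,1,\dots,n\}$. Distinct points are at distance at least one. Hence $\lambda(z,S)=1/(1+N_z)$, where $N_z$ counts the stored copies of $z$.

Draw i.i.d. contexts, giving each nonzero point probability $1/(2M)$. A blind pool contains no copy of a given nonzero point with probability at least $1/2$. Its expected cost per step is therefore at least $n/(4M)\ge1/(8\sqrt M)$.

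A schedule of capacity $m$ can permanently keep $\lfloor m/2\rfloor$ copies of zero and $\lfloor m/(2n)\rfloor$ copies of each other point. Its limiting expected cost per step is at most
$$\frac2m+\frac n{2M}\cdot\frac{2n}m\le\frac3m.$$
Letting $T\to\infty$ shows that the ratio is at least $m/(24\sqrt M)$.

For the upper bound, suppose $M\ge20$ and put $m'=\lfloor\sqrt{M/2}\rfloor-1\ge\sqrt M/4$. By Lemma 3(c), the FIFO pool of capacity $M$ always contains the LeaseCP pool of capacity $m'$. Theorem 1 bounds its cost by $800\max\{1,4m/\sqrt M\}\,\mathrm{OPT}_m$. If $M<20$, the trivial ratio $m+1$ suffices. □
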